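# Social graphs versus interference graphs: The minimax cost of an unknown interference subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-aware designs need the interference graph before randomization, but an experimenter often has only a social graph that contains it. We study this problem for $n$ units with bounded potential outcomes and no exposure mapping or outcome model. Closed neighborhoods have at most $\Delta$ units in the known social graph and at most $d$ units in the unknown, undirected interference subgraph. We bound the minimax mean squared error for the total treatment effect, over all designs and estimators and in the worst case over social graphs.

If the subgraph is revealed after randomization, this error has order $\min\{1,\ d2^d/n,\ d\Delta\log d/(n\log\Delta)\}$. The formula holds up to universal constants when $\Delta\le e^{\sqrt d}$ or $\Delta\ge d2^d$, and up to a factor $\log d$ otherwise. If the subgraph is never revealed, the error is $\min\{1,\ (\Delta/n)\min(d\log n,d^2,\Delta)\}$ up to powers of $\log\Delta$. By comparison, using the social graph as the interference graph gives the bound $\Delta^2/n$.

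The second rate is attained by a random priority design with polynomial extrapolation in the priority. Its guarantees extend to all contrasts of unit-specific allocation policies that do not depend on the subgraph. We also give an estimator that adapts to unknown $d$ at a polylogarithmic cost, and Wald intervals that do not use the subgraph. The intervals are asymptotically exact when $d\Delta=o(n)$ and the mean square of the relevant outcomes is bounded away from zero.

**Keywords:** causal inference, interference, network experiments, unknown networks, minimax risk

## 1. Introduction

Under neighborhood interference, the precision of an experiment depends on what its design knows about the interference graph. Karwa, Airoldi and Rubin (2026) compare two extremes. Under classical graph-unaware designs, unbiased estimation of the total treatment effect can require a sample size exponential in the degree. Under independent-set designs built from the true graph, the variance is polynomial in the degree. They also distinguish the interference graph from an observed social graph, and they identify ignorance of the former at the design stage as a central open problem.

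Many experiments lie between these extremes. A platform may record a thousand contacts for a user, only ten of whom affect that user's outcome. The ten may be identified later, for example through a survey of pre-existing ties, or they may never be identified. The safe course is to treat every contact as a source of interference. With $\Delta$ contacts per unit, the conflict graph design of Kandiros et al. (2024) then guarantees variance $O(\Delta^2/n)$. This guarantee is empty once $\Delta\ge\sqrt n$, however sparse the true interference is.

Existing work on unknown graphs mostly restricts the outcomes or changes the target. Yu et al. (2022) assume additivity, and Cortez, Eichhorn and Yu (2022) use low-order interactions and several rounds of measurement. Sävje (2024) and Weinstein and Nevo (2026) study misspecified exposure mappings and networks. The closest model to ours is that of Shankar et al. (2024), who also assume a known superset of each neighborhood. They use Bernoulli assignment and a low-order outcome model, and their variance bound is exponential in the interaction order.

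Minimax theory over all designs and estimators was developed for known graphs by Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026). The latter also show, under partial interference, that a design with no knowledge of the clusters can pay a cost exponential in the cluster size.

In this paper we treat the whole range between a known and an unknown graph. The interference graph is an arbitrary subgraph of the social graph with neighborhoods of size at most $d$, and the bounded outcomes are otherwise unrestricted. We obtain three sets of results.

First, suppose the interference graph is revealed after randomization. The worst-case minimax risk for the total treatment effect then moves from $d^2/n$ to $d2^d/n$, almost linearly in $\Delta$. When $\Delta$ is at most a fixed power of $d$, it has exact order $\min\{1,d\Delta/n\}$.

Second, suppose the interference graph is never revealed, so that the analyst cannot tell which units received the relevant exposures. Mean squared error $O(d\Delta\log n/n)$ is still attainable on every social graph, from one experiment. Each unit proposes an assignment for its contacts, and conflicts are settled by random priorities. A unit's expected outcome is then a polynomial in its own priority, whose value at zero is the target. The degree of this polynomial is governed by the true neighborhood, although the design never sees that neighborhood. Our lower bound matches the resulting rates up to powers of $\log\Delta$, for all $n$, $d$ and $\Delta$.

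Third, when $d\Delta=o(n)$ and the outcomes are nondegenerate, the estimator is asymptotically a sum of independent terms. The variance estimator that ignores interference then gives intervals with asymptotically exact coverage.

Section 2 defines the model and Section 3 states the minimax rates. Section 4 develops the designs, estimators and intervals. Section 5 draws implications and Section 6 lists what remains open. Proofs are in the appendices.

## 2. Social graphs, interference graphs, and estimands

Consider units $i=1,\dots,n$ with fixed potential outcomes $Y_i(\mathbf z)$, $\mathbf z\in\{0,1\}^n$. A design draws one assignment $\mathbf Z$, and we observe $Y_i^{\rm obs}=Y_i(\mathbf Z)$. Throughout, $2\le d\le\Delta\le n$ are integers and logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.1 The two graphs

**Assumption 1 (Social graph).** An undirected graph $H$ is known. Its closed neighborhoods $\mathcal S_i\ni i$ satisfy $|\mathcal S_i|\le\Delta$.

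**Assumption 2 (Interference subgraph).** There is an undirected subgraph $G$ of $H$ whose closed neighborhoods $\mathcal C_i\ni i$ satisfy $|\mathcal C_i|\le d$, such that $Y_i(\mathbf z)$ depends only on $\mathbf z_{\mathcal C_i}$. Moreover $|Y_i(\mathbf z)|\le1$.

A pair $(G,Y)$ satisfying Assumption 2 is called *admissible*. If outcomes are bounded by $M$, every risk bound below is multiplied by $M^2$.

### 2.2 Average and expected causal effects

For each unit, let $\mathcal Q_i^+$ and $\mathcal Q_i^-$ be distributions on $\{0,1\}^n$ specified without reference to $G$. We consider estimands

$$
\tau=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=\mathbb E_{\mathcal Q_i^+}Y_i-\mathbb E_{\mathcal Q_i^-}Y_i. \tag{2.1}
$$

Point masses at $\mathbf 1$ and $\mathbf 0$ give the total treatment effect $\tau_{\rm TTE}$. Other point masses give the direct effect and the full-exposure indirect effects. These are average causal effects in the terminology of Karwa, Airoldi and Rubin (2026). Nondegenerate distributions give their expected direct effect and expected policy effects. Their expected indirect effect, which sums over neighbors, is not of the form (2.1).

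### 2.3 Revealed and hidden graphs

**Definition 1.** The design may depend on $(H,d)$ and may use auxiliary randomness. The estimator may depend on $(H,d)$, all the design randomness, and $Y^{\rm obs}$. Set

$$
R=\max_H\ \inf_{\text{design},\,\hat\tau}\ \sup_{(G,Y)\text{ admissible}}\mathbb E(\hat\tau-\tau_{\rm TTE})^2,
$$

where the maximum is over graphs satisfying Assumption 1. We write $R_{\rm rev}$ when the estimator may also use $G$, and $R_{\rm hid}$ when it may not.

Clearly $R_{\rm rev}\le R_{\rm hid}\le4$. When $\Delta=n$ the social graph may be complete, and $R_{\rm rev}$ is the risk of the best graph-unaware design.

## 3. Minimax rates for the total treatment effect

**Theorem 1 (Graph revealed after randomization).** For all $2\le d\le\Delta\le n$,

$$
\min\Big\{1,\ \frac{d2^d}{n},\ \frac{d\Delta}{n}\,\frac{\log(2+d/\log\Delta)}{\log\Delta}\Big\}
\lesssim R_{\rm rev}\lesssim
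\min\Big\{1,\ \frac{d2^d}{n},\ \frac{d\Delta}{n}\,\frac{\log d}{\log\Delta}\Big\}.
$$

The two sides agree up to constants if $\Delta\le e^{\sqrt d}$ or $\Delta\ge d2^d$, and up to a factor of order $\log d$ otherwise.

Appendix A.2 contains the proof. The lower bound places treatments on grids, where a fully treated row and a fully untreated column cannot coexist. An error-correcting code links several grids, so that the design cannot gain from units that share their contacts.

**Theorem 2 (Graph never revealed).** For all $2\le d\le\Delta\le n$, we have $R_{\rm hid}\gtrsim\Delta/n$ and

$$
\min\Big\{1,\ \frac{\Delta\min(d\log n,\ d^2,\ \Delta)}{n\log^2\Delta}\Big\}
\lesssim R_{\rm hid}\lesssim
\min\Big\{1,\ \frac{\Delta\min(d\log n,\ d^2\log\Delta,\ \Delta)}{n}\Big\}.
$$

Appendix A.3 contains the proof. Both lower bounds apply to biased and nonlinear estimators. Table 1 lists special cases.

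**Table 1.** Orders of the minimax risk, each truncated at one. Constants may depend on $K$ in the second row and on $d$ in the third.

| Regime | $R_{\rm rev}$ | $R_{\rm hid}$ |
|---|---|---|
| $\Delta=d$ | $d^2/n$ | $d^2/n$ |
| $\Delta\le d^K$ | $d\Delta/n$ | between $d\Delta/n$ and $d\Delta\log n/n$ |
| $d$ fixed | $1/n$ | between $\Delta/n$ and $\Delta\log\Delta/n$ |
| $\Delta=n$ | $d2^d/n$ | $1$ |

## 4. Design-based estimation from the social graph

Assumptions 1 and 2 hold throughout this section. Every bound applies to every social graph $H$.

### 4.1 The priority design

**Design (Priority).**

1. Independently for each unit $i$, draw a priority $U_i\sim{\rm Unif}[0,1]$, an independent fair sign $\sigma_i$, and a proposal $\zeta_i\sim\mathcal Q_i^{\sigma_i}$.
2. For each unit $j$, let $\ell(j)$ be the member of $\mathcal S_j$ with the smallest value of $U$.
3. Set $Z_j$ equal to the $j$th coordinate of $\zeta_{\ell(j)}$.

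The design uses neither $G$ nor $d$. For the total treatment effect it is the 1-hop-max clustering of Ugander and Yin (2023), with independent cluster coins. Ordered resolution of proposals also appears in Kandiros et al. (2024) and Karwa and Airoldi (2026). Our contribution is the estimator and its analysis. An exposure-based estimator built on $H$ uses a unit only when all of $\mathcal S_i$ receives the target assignment, which can have probability of order $\Delta^{-2}$. We also use units whose proposals were partly overruled.

Put $b=d\Delta$. Given an integer $m\ge1$, let

$$
p=\min\{1,\ m/(8b)\},\qquad I=\{i:U_i\le p\},\qquad X_i=U_i/p .
$$

We call the members of $I$ *egos*. The units that can overrule $i$ inside its true neighborhood form the set

$$
A_i=\Big(\bigcup_{j\in\mathcal C_i}\mathcal S_j\Big)\setminus\{i\}.
$$

Each $A_i$ has at most $b$ elements, and each unit lies in at most $b$ of these sets. Write $K_i=|A_i\cap I|$.

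**Lemma 1 (Polynomial response to priority).** Given $I$ with $i\in I$, the function $x\mapsto\mathbb E(2\sigma_iY_i^{\rm obs}\mid I,X_i=x)$ is a polynomial of degree at most $K_i$. Its value at $0$ is $\tau_i$.

### 4.2 Extrapolation estimators

Polynomial extrapolation across the rounds of a rollout was used by Cortez, Eichhorn and Yu (2022). Lemma 1 permits it within one round, with no outcome model.

Let $P_k$ and $T_k$ be the Legendre and Chebyshev polynomials. With $r=2m+1$, define on $[0,1]$

$$
w_m(x)=\Big\{\sum_{k=0}^{2m}(2k+1)P_k(1-2x)\Big\}\cdot\frac1r\Big\{1+2\sum_{k=1}^mT_k(1-2x)\Big\}.
$$

The first factor evaluates polynomials at zero. The second concentrates the weight near zero, which limits the dependence between egos.

**Lemma 2 (Extrapolation kernel).** For every polynomial $f$ of degree at most $m$, $\int_0^1w_mf=f(0)$. Moreover $|w_m|\le r^2$ and

$$
(m+1)^2\le\int_0^1w_m^2\le r^2,\qquad \int_0^1xw_m^2\le1,\qquad \int_0^1x^2w_m^2\le\frac1{2r}.
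$$

Choose integers $m_i\ge m$, where $m_i$ may depend on the randomization only through $I\setminus\{i\}$. Define

$$
\hat\tau=\frac1n\sum_{i=1}^nW_i,\qquad W_i=\frac2p\,\mathbf 1\{i\in I\}\,w_{m_i}(X_i)\,\sigma_iY_i^{\rm obs}. \tag{4.1}
$$

**Theorem 3 (Risk under the priority design).** The following hold for every estimand (2.1).

(i) *Revealed graph.* With $m=1$ and $m_i=1+K_i$, the estimator is unbiased and ${\rm Var}(\hat\tau)\lesssim d\Delta/n$.

(ii) *Hidden graph, unbiased.* Take $m=d\lceil\log\Delta\rceil$ and
$$m_i=\max\Big\{m,\ d\max_{j\in\mathcal S_i}|(\mathcal S_j\cap I)\setminus\{i\}|\Big\}.$$
The estimator does not use $G$, is unbiased, and has ${\rm Var}(\hat\tau)\lesssim d^2\Delta\log\Delta/n$.

(iii) *Hidden graph.* Suppose $d\Delta\le n$, and take $m_i=m=\lceil4\log\{en/(d\Delta)\}\rceil$. The estimator does not use $G$, and
$$\mathbb E(\hat\tau-\tau)^2\lesssim m(d\Delta+m)/n.$$

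Lemmas 1 and 2 and Theorem 3 are proved in Appendices B.1–B.3.

### 4.3 Confidence intervals and unknown degree

**Theorem 4 (Wald intervals without the interference graph).** Consider a sequence of populations and estimands (2.1) with $d\Delta=o(n)$. Suppose

$$
\nu=\frac1{2n}\sum_{i=1}^n\big(\mathbb E_{\mathcal Q_i^+}Y_i^2+\mathbb E_{\mathcal Q_i^-}Y_i^2\big)
$$

is bounded away from zero. Let $\hat\tau$ be the estimator of Theorem 3(iii), and let $\hat V=n^{-2}\sum_iW_i^2$. Then $(\hat\tau-\tau)/\hat V^{1/2}$ converges in distribution to $N(0,1)$.

Appendix B.4 contains the proof. Here $d$ only needs to be an upper bound on the true neighborhood size.

For point estimation, $d$ need not be known. Fix $m_i=m=\lceil16\log n\rceil$. For $k=1,\dots,\lceil\log_2\Delta\rceil$, let $\hat\tau_k$ be (4.1) computed with $2^k$ in place of $d$ and clipped to $[-2,2]$. Let $p_k$ be the corresponding value of $p$, and put $\epsilon_k=C_1m^2/\sqrt{np_k}$. Following Lepski (1990), let $\hat k$ be the smallest $k$ such that $|\hat\tau_k-\hat\tau_l|\le2\epsilon_l$ for all $l>k$.

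**Proposition 1 (Adaptation).** For a sufficiently large universal constant $C_1$, every estimand (2.1), and every $d$ for which Assumption 2 holds,
$$\mathbb E(\hat\tau_{\hat k}-\tau)^2\lesssim d\Delta\log^4n/n.$$

The proof is in Appendix B.5.

### 4.4 A sharper design when the graph will be revealed

The factor $\log d/\log\Delta$ in Theorem 1 needs an asymmetric design. Like the lit-ball design of Karwa and Airoldi (2026), it treats a union of neighborhoods. It also leaves a few units in that union untreated. Suppose $\Delta\ge d^4$, and put $\lambda=\log\Delta/(4\log d)$ and $\pi=\lambda/(d\Delta)$.

**Design (Leaky neighborhoods).**

1. Make each unit an ego independently with probability $\pi$.
2. Call $j$ *covered* if $\mathcal S_j$ contains an ego.
3. Treat each covered unit independently with probability $1-1/d$. Leave all other units untreated.

Let $N_i$ be the number of covered units in $\mathcal C_i$, and let $\omega_i=(1-N_i/(2\lambda))_+$. Define

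$$
\hat\tau_{\rm leak}=\frac1n\sum_{i=1}^nY_i^{\rm obs}\left[\frac{\mathbf 1\{i\text{ is an ego},\ \mathbf Z_{\mathcal C_i}=\mathbf 1\}}{\pi(1-1/d)^{|\mathcal C_i|}}-\frac{\omega_i\,d^{N_i}\,\mathbf 1\{\mathbf Z_{\mathcal C_i}=\mathbf 0\}}{\mathbb E\omega_i}\right].
$$

**Proposition 2.** If $\Delta\ge d^4$, then $\hat\tau_{\rm leak}$ is unbiased for $\tau_{\rm TTE}$, and ${\rm Var}(\hat\tau_{\rm leak})\lesssim d\Delta\log d/(n\log\Delta)$.

The proof is in Appendix B.6.

## 5. Implications for designs and estimators

### 5.1 When consistent estimation is possible

Theorems 1, 2 and 3(iii) give the following thresholds.

**Corollary 1.** If $d\Delta=o(n)$, every estimand (2.1) can be estimated consistently without observing $G$. Conversely:

- If $\Delta\le d^K$ for a fixed $K$, then $R_{\rm rev}\to0$ only if $d\Delta=o(n)$.
- If $d$ is bounded, then $R_{\rm hid}\to0$ only if $\Delta=o(n)$.

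Thus social degrees far above $\sqrt n$ permit nonparametric estimation when true interference is sparse. A design also does not need the true graph to avoid the exponential barrier. A list of polynomially many candidates per unit is enough. Lists of size $d2^d$ or more give no worst-case improvement in rate over Bernoulli assignment when the graph is revealed later.

### 5.2 The value of learning the graph afterwards

When $\Delta\le d^K$, learning $G$ after the experiment improves the worst-case risk by at most a factor of order $\log n$. A gap can occur. For $\Delta=d^2$ and $n\ge e^d$, we have $R_{\rm rev}\asymp d^3/n$ and $R_{\rm hid}\gtrsim d^4/(n\log^2d)$.

With no social graph, learning $G$ is essential, because $R_{\rm hid}\asymp1$ even if each unit has a single interfering neighbor. This is in the spirit of the impossibility results of Basse and Airoldi (2018).

## 6. Discussion

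Up to logarithms, and below the exponential threshold, the quadratic cost of the total treatment effect is the product of two different degrees. One counts the units that the design must control, and the other counts the units that affect an outcome. Enlarging the assumed graph increases only the first.

Several questions remain. The bounds in Theorem 1 can differ by a factor $\log d$ when $e^{\sqrt d}<\Delta<d2^d$, and those in Theorem 2 differ by powers of $\log\Delta$. The lower bounds concern the total treatment effect on the worst social graph, so other effects and graphs can be easier. We have not optimized constants or treated graphs with hubs. Finally, all the guarantees require that $H$ contain $G$.

## Appendix A. Proofs for Section 3

### A.1 Two lemmas

Priors with independent signs on unobserved potential outcomes were used for known graphs by Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026). Here the graph is also drawn from the prior.

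**Lemma 3 (Replication).** Let $H_0$ have $v\le n$ vertices and closed neighborhoods of size at most $\Delta$. Fix a prior on admissible pairs $(G_0,Y)$, and put $\Theta=\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$. Suppose that $\mathbb E\,{\rm Var}(\Theta\mid\text{data})\gtrsim v^2$ under every fixed assignment. Then $R_{\rm rev}\gtrsim v/n$ if the data include $G_0$, and $R_{\rm hid}\gtrsim v/n$ if they consist of the outcomes only.

*Proof.* Take $\lfloor n/v\rfloor\ge n/(2v)$ disjoint copies with independent priors. Make the remaining units isolated, with outcome zero. The design randomness is independent of the prior. Given it and the data, the copies remain independent. The Bayes risk is therefore $n^{-2}$ times the sum of the expected posterior variances of the copies. ∎

**Lemma 4 (Crossing).** For every $x\in[0,1]^{q\times q}$,

$$
\min\Big\{\sum_\alpha\prod_\beta x_{\alpha\beta},\ \sum_\beta\prod_\alpha(1-x_{\alpha\beta})\Big\}\le\log2 .
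$$

*Proof.* Independently color cell $(\alpha,\beta)$ black with probability $x_{\alpha\beta}$ and white otherwise. The events "some row is all black" and "some column is all white" are disjoint. One of them, say the first, has probability at most $1/2$. With $\varrho_\alpha=\prod_\beta x_{\alpha\beta}$, we get $1/2\le\prod_\alpha(1-\varrho_\alpha)\le\exp(-\sum_\alpha\varrho_\alpha)$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** The zero estimator has risk at most $4$. The third term follows from Theorem 3(i) if $\Delta<d^4$, and from Proposition 2 otherwise.

For the second term, use Bernoulli$(1/2)$ assignment and the Horvitz–Thompson estimator. Within one arm, the summands for $i$ and $i'$ have covariance at most $2^s-1$ in absolute value, where $s=|\mathcal C_i\cap\mathcal C_{i'}|$. By convexity, $2^s-1\le s2^d/d$. Since $\sum_{i'}|\mathcal C_i\cap\mathcal C_{i'}|\le d^2$, each arm has variance at most $d2^d/n$.

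**Step 1: hidden cliques.** This is the partial-interference obstruction studied by Karwa and Airoldi (2026), and we derive the form that we need.

Let $g=\min\{\lfloor\Delta/d\rfloor,2^{d-1}\}$, and let $H_0$ be complete on $v=dg$ vertices. Let $G_0$ be a uniformly random partition into cliques of size $d$. Draw independent fair signs $\xi^+,\xi^-$. A unit has outcome $\xi^+$ if its clique is fully treated, $-\xi^-$ if it is fully untreated, and $0$ otherwise. Thus $\Theta=v(\xi^++\xi^-)$.

Suppose at most half of the units are treated. Then some clique is fully treated with probability at most $g2^{-d}\le1/2$. When none is, the data carry no information on $\xi^+$, and the posterior variance of $\Theta$ is at least $v^2$. The other case is symmetric. Lemma 3 gives

$$
R_{\rm rev}\gtrsim\min\{\Delta,d2^d\}/n. \tag{A.1}
$$

Put $y=d/\log\Delta$. The third term in the claimed lower bound is $\Delta y\log(2+y)/n$. So (A.1) suffices when $y$ is below a fixed constant $y_0$. We now assume $y\ge y_0$, with $y_0$ large.

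**Step 2: a code.** Let $k\ge2$ and $t=2k-1$. Suppose that $g=1$ or $qg\le(q/4)^k$. We claim that there is a set $\mathcal W\subset\mathbb Z_q^t$ of $qg$ words such that:

- distinct words agree in fewer than $k$ coordinates;
- every symbol occurs exactly $g$ times in every coordinate.

Build $\mathcal W$ from orbits under addition of $(1,\dots,1)$. Words in one orbit disagree everywhere, which settles $g=1$. If fewer than $g$ orbits have been chosen, then fewer than $qg\,4^kq^{t-k}\le q^t$ words agree with a chosen word in at least $k$ coordinates. The orbit of any other word can be added.

**Step 3: linked grids.** Take $t$ grids, each with $q\times q$ cells and $g$ *source* units per cell. For each word $w\in\mathcal W$, create $tq$ *row respondents* and $tq$ *column respondents*. There are $v=3tq^2g$ units, one third of each kind.

In $H_0$, join each row respondent of $w$ to all sources in row $w_h$ of grid $h$, for $h=1,\dots,t$. Join each column respondent of $w$ to the corresponding columns.

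To draw $G_0$, consider cell $(\alpha,\beta)$ of grid $h$. Match its $g$ sources uniformly at random to the $g$ words with $w_h=\alpha$, and join each source to the row respondents of its word. Do the same for the words with $w_h=\beta$ and their column respondents. All matchings are independent. Closed neighborhoods have size at most $2tqg+1$ in $H_0$ and at most $2tq+1$ in $G_0$.

A row respondent has outcome $\xi^+$ if all its $G_0$-neighbors are treated. A column respondent has outcome $-\xi^-$ if all its $G_0$-neighbors are untreated. All other outcomes are zero, so $\Theta=(v/3)(\xi^++\xi^-)$.

Fix an assignment, and apply Lemma 4 to the treated fractions $x^h_{\alpha\beta}$ of the cells of each grid. The same alternative holds in a set $\mathcal T$ of $k$ grids. By symmetry, suppose it is the row alternative. With $\varrho^h_\alpha=\prod_\beta x^h_{\alpha\beta}$, the probability that some row respondent has all its neighbors treated is at most

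$$
\sum_{w\in\mathcal W}\prod_{h\in\mathcal T}\varrho^h_{w_h}\le\prod_{h\in\mathcal T}\sum_\alpha\varrho^h_\alpha\le(\log2)^k\le\frac12 .
$$

The first inequality holds because the coordinates in $\mathcal T$ determine the word. As in Step 1, $\xi^+$ is unobserved with probability at least $1/2$. Lemma 3 gives $R_{\rm rev}\gtrsim v/n$, provided that the size and degree constraints hold.

**Step 4: parameters.** Since $y\le d\le\Delta$, the integer $k=\lceil4\log\Delta/\log y\rceil$ lies between $4$ and $5\log\Delta/\log y$. Take

$$
q=\lfloor d/(4k)\rfloor,\qquad g=\min\{\lfloor\Delta/d\rfloor,\ \lfloor n/(3tq^2)\rfloor\}.
$$

For large $y_0$, we have $q\ge(y\log y)/40\ge4y^{1/4}$. Hence $(q/4)^k\ge\Delta\ge qg$. Also $2tq+1\le d$, $2tqg+1\le\Delta$ and $v\le n$.

If $g\ge1$, then $tq\ge d/8$ gives $v\gtrsim\min\{n,q\Delta\}\gtrsim\min\{n,\Delta y\log y\}$, as required.

If $g=0$, then $n<3tq^2\le d^2$. In that case use $(k,g,q)=(2,1,\lfloor\sqrt n/7\rfloor)$ instead. This satisfies all the constraints and gives $v\asymp n$.

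Finally, $\Delta\le e^{\sqrt d}$ implies $\log(2+y)\ge\frac12\log d$. If $\Delta\ge d2^d$, the third term on each side is at least a constant times the second. This proves the last sentence of the theorem. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Theorem 3(i), applied with $(G,d)$ replaced by $(H,\Delta)$, gives $\Delta^2/n$. Theorem 3(ii) gives $d^2\Delta\log\Delta/n$.

The bound $d\Delta\log n/n$ is trivial if $b>n$. Otherwise take $m\lesssim\log n$ as in Theorem 3(iii). If $m\le b$, that result gives $mb/n$. If $m>b$, then $\Delta^2/n\le mb/n$.

**Step 1: the bound $\Delta/n$.** By (A.1) we may assume $\Delta\ge4$. Let $H_0$ be complete on $\Delta$ vertices. Of these, $h=\lfloor\Delta/4\rfloor$ are sources with outcome zero, and the rest are respondents.

Draw a fair sign $\xi$ and an independent uniform $J\in\{0,\dots,\Delta-2h\}$. Form a list of $\Delta-h$ outcome functions. It contains $\xi(2z_j-1)$ for each source $j$, then $J$ copies of the constant $+1$, and $\Delta-2h-J$ copies of $-1$. Assign this list to the respondents by a uniform permutation. The interference graph is a matching, and $\Theta=2h\xi$.

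Under any assignment, the respondents' outcome vector is uniform given its number of $+1$ entries. That number is $J+s_\xi$ for some fixed $s_\xi\in[0,h]$. The two laws of the data, $P_+$ and $P_-$, are therefore within total variation $h/(\Delta-2h+1)\le1/2$. Hence

$$
\mathbb E\,{\rm Var}(\xi\mid\text{data})=\sum\frac{2P_+P_-}{P_++P_-}\ge\sum\min(P_+,P_-)\ge\frac12 .
$$

Lemma 3 gives $R_{\rm hid}\gtrsim\Delta/n$.

**Step 2: reduction.** Let $C_0$ be a large constant. If $d\le C_0\log\Delta$, Step 1 implies the claimed bound. If $d>C_0\log\Delta$ and $\log n\le C_0\log\Delta$, Theorem 1 implies it, because $2^d\ge\Delta$. We may therefore assume

$$
\min(d,\log n)>C_0\log\Delta .
$$

In particular, $d$, $\Delta$ and $n$ are large. Define

$$
m=\Big\lfloor\frac{\min(d,\log n)}{20}\Big\rfloor,\quad s=\Big\lfloor\frac{d-1}m\Big\rfloor,\quad u_0=\Big(\frac{\log\Delta}m\Big)^2,\quad \rho=\max\Big\{\frac{2u_0}s,\frac{\log\Delta}\Delta\Big\}.
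$$

For large $C_0$, we have $u_0\le1/4$ and $\rho\le2^{-17}$. Also $1/\rho\gtrsim\min(d\log n,d^2,\Delta)/\log^2\Delta$. It suffices to prove $R_{\rm hid}\gtrsim\Delta/(\rho n)$.

**Step 3: a social graph on which one arm is always scarce.** Put

$$D=\Delta-1,\qquad N=D\lfloor n/(2D)\rfloor\ge n/3,\qquad a=\lceil2^{13}\rho N/D\rceil.$$

Then $\mu=aD/N$ lies in $[2^{13}\rho,1/8]$, and $n/\Delta^2\le a\lesssim\rho n/\Delta$.

We construct a $D$-regular bipartite graph on $N$ respondents and $N$ sources with the following property. For any two disjoint sets $A,B$ of $a$ respondents, more than $2\rho aD$ sources are adjacent to both sets.

Use $D$ layers, each with $N/D$ sources that have $D$ slots apiece. Independently in each layer, match the respondents uniformly to the slots. Fix $A$ and $B$, and reveal the $aD$ placements of $A$ one at a time. Each lands on a source already used by $A$ with conditional probability at most $\mu\le1/8$. By Hoeffding's inequality there are at most $aD/4$ such repeats, except with probability $e^{-aD/32}\le e^{-16\rho aD}$. In that case $A$ occupies at least $a/2$ sources in each of at least $D/2$ layers.

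In each of those layers, reveal the placements of $\lceil a/4\rceil$ members of $B$. Before each placement, at least $a/4$ sources are used by $A$ and not yet by $B$. They have at least $aD/4-a\ge aD/8$ free slots. So each placement creates a new common source with conditional probability at least $\mu/8$.

The number of common sources thus dominates a binomial variable with mean at least $\mu aD/64\ge128\rho aD$. By Chernoff's bound it exceeds $2\rho aD$, except with probability $e^{-16\rho aD}$. There are at most $(eN/a)^{2a}\le\Delta^{4a}\le e^{8\rho aD}$ pairs $(A,B)$. Since $2e^{-8\rho aD}<1$, the graph exists. Add isolated units to obtain $H$.

For an assignment $\mathbf z$, let $x_i$ be the untreated fraction of respondent $i$'s sources. Put

$$N^+(\mathbf z)=\#\{i:x_i<\rho\},\qquad N^-(\mathbf z)=\#\{i:x_i>1-\rho\}.$$

Then $\min(N^+,N^-)<a$. Otherwise, choose $A$ and $B$ from the two groups. Fewer than $\rho aD$ of their common sources are untreated and fewer than $\rho aD$ are treated, a contradiction.

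Fix a design. Exchanging the treatment labels if necessary, we may assume $\Pr\{N^+(\mathbf Z)<a\}\ge1/2$.

**Step 4: a response that is almost invisible when $x_i\ge\rho$.** Extremal polynomials are a standard source of lower bounds for extrapolation; see, for example, Polyanskiy, Suresh and Wu (2017). Let

$$
F(u)=T_m\Big(\frac{1+u_0-2u}{1-u_0}\Big)\Big/T_m\Big(\frac{1+u_0}{1-u_0}\Big)=\sum_{k=0}^mc_ku^k .
$$

The denominator is at least $\frac12e^{2m\sqrt{u_0}}=\Delta^2/2$. Hence $F(0)=1$, $|F|\le1$ on $[0,1]$, and $|F|\le2/\Delta^2$ on $[u_0,1]$. All roots of $F$ are positive, so

$$\Gamma:=\sum_k|c_k|=F(-1)\le T_m(13/3)\le9^m\le n^{1/8}.$$

Put $\delta=1/(4\sqrt a)$ and $\eta=\delta\Gamma$. Then $\eta\Delta\le\Delta^2n^{-3/8}\le n^{-1/4}$.

Draw a fair sign $\xi$. Units other than respondents have outcome zero. The respondents are generated independently, as follows.

- With probability $1-\eta$, respondent $i$ is *inactive*. Its outcome is a constant fair sign.
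- Otherwise it is *active*. It draws $m$ groups of $s$ sources, uniformly with replacement from its $H$-neighbors, and these are its $G$-neighbors. With an independent $\upsilon_i\sim{\rm Unif}[-1,1]$, its outcome is $Y_i(\mathbf z)=\xi\,{\rm sign}\{\phi_i(\mathbf z)/\Gamma-\upsilon_i\}$, where
$$
\phi_i(\mathbf z)=\sum_{k=0}^mc_k\prod_{l=1}^k\mathbf 1\{\text{group }l\text{ contains an untreated source}\}.
$$

Given $\xi$ and $\mathbf z$, the respondents' outcomes are independent signs with means $\xi\theta_i$, where $\theta_i=\delta F(1-(1-x_i)^s)$. If $x_i\ge\rho$, then $1-(1-x_i)^s\ge1-e^{-2u_0}\ge u_0$. Therefore, when $N^+(\mathbf z)<a$,

$$
\sum_i\theta_i^2\le\delta^2(a+4N/\Delta^4)\le2a\delta^2=1/8 .
$$

Each of the two outcome laws then has $\chi^2$-divergence $\prod_i(1+\theta_i^2)-1\le e^{1/8}-1$ from the uniform law. Their total variation distance is at most $(e^{1/8}-1)^{1/2}<1/2$. Thus any estimator that does not use $G$ has $\Pr(\xi\hat\tau\le0)\ge1/8$ under the prior and the design.

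**Step 5: conclusion.** We have $\mathbb E(\tau_{\rm TTE}\mid\xi)=\xi\theta$, where $\theta=\delta(N/n)\{1-F(1)\}\ge\delta/4$. Also ${\rm Var}(\tau_{\rm TTE}\mid\xi)\le2\eta/n$. By Chebyshev's inequality, $|\tau_{\rm TTE}-\xi\theta|\le\theta/2$ except with probability $O(\eta a/n)=O(n^{-1/4})$.

Every respondent has at most $ms\le d-1$ neighbors in $G$. The probability that some source has eight active $H$-neighbors is at most $n(\eta\Delta)^8\le1/n$. Since $d\ge8$, the pair $(G,Y)$ is admissible outside this event.

So with probability at least $1/16$, the pair is admissible and $|\hat\tau-\tau_{\rm TTE}|\ge\theta/2$. Some admissible pair therefore has risk at least $\theta^2/64\gtrsim1/a\gtrsim\Delta/(\rho n)$. ∎

## Appendix B. Proofs for Section 4

We use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). For a square-integrable function $f$ of independent variables, it states that ${\rm Var}f\le\frac12\sum_l\mathbb E(f-f^{(l)})^2$, where $f^{(l)}$ is computed after resampling the $l$th variable.

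Given $I$, the triples $V_l=(X_l,\sigma_l,\zeta_l)$, $l\in I$, are independent, and each $X_l$ is uniform on $[0,1]$. If $i\in I$ and $j\in\mathcal C_i$, then $i\in\mathcal S_j$. Hence $\ell(j)$ is either $i$ or a member of

$$B_i=\{l\in A_i\cap I:X_l<X_i\}.$$

### B.1 Proof of Lemma 1

Given $I$ and $X_i=x$, a subset $B\subseteq A_i\cap I$ equals $B_i$ with probability $x^{|B|}(1-x)^{K_i-|B|}$. Given also $B_i=B$, the relative order of the members of $B$ is uniform. This order and the proposals of $B\cup\{i\}$ determine $\mathbf Z_{\mathcal C_i}$. So the conditional mean $a_B$ of $2\sigma_iY_i^{\rm obs}$ does not depend on $x$, and the function in the lemma is

$$\sum_Ba_Bx^{|B|}(1-x)^{K_i-|B|}.$$

Its value at zero is $a_\emptyset=\mathbb E\{2\sigma_iY_i(\zeta_i)\}=\tau_i$. ∎

### B.2 Proof of Lemma 2

Write $w_m=\Lambda\psi$ for the two factors. The polynomials $P_k(1-2x)$ are orthogonal on $[0,1]$ with squared norms $1/(2k+1)$. They are bounded by one and equal one at $x=0$. Thus $\int\Lambda f=f(0)$ for $\deg f\le2m$, while $|\Lambda|\le r^2$ and $\int\Lambda^2=r^2$.

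The recurrence $(2k+1)yP_k=(k+1)P_{k+1}+kP_{k-1}$ gives

$$\int(1-2x)\Lambda^2=2\sum_{k=0}^{r-2}(k+1)=r(r-1).$$

Hence $\int x\Lambda^2=r/2$.

With $x=\sin^2\vartheta$, we have $\psi(x)=\sin(r\vartheta)/(r\sin\vartheta)$. So $\psi$ has degree $m$, and $\psi(0)=1$, $|\psi|\le1$ and $x\psi^2\le r^{-2}$. The reproducing identity and all the upper bounds follow.

For the lower bound, take $f=\sum_{k\le m}(2k+1)P_k(1-2x)$. Then $(m+1)^2=f(0)=\int w_mf\le(m+1)\|w_m\|_2$. ∎

### B.3 Proof of Theorem 3

Write $W_i=L_i+E_i$, where

$$
L_i=\frac2p\mathbf 1\{i\in I\}\,w_{m_i}(X_i)\,\sigma_iY_i(\zeta_i)
$$

is the summand that would be observed if $i$ were never overruled. Let $\bar L$ and $\bar E$ be the averages, and put $r_i=2m_i+1$.

**The leading term.** Given $I$, the $L_i$ are independent, with means $\mathbf 1\{i\in I\}\tau_i/p$ and second moments at most $4r_i^2\mathbf 1\{i\in I\}/p^2$. Since $m_i$ is independent of the event $\{i\in I\}$,

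$$
\mathbb E\bar L=\tau,\qquad {\rm Var}(\bar L)\lesssim\frac{\max_i\mathbb Em_i^2}{np}. \tag{B.1}
$$

**The conditional mean of the remainder.** Lemmas 1 and 2 give $\mathbb E(E_i\mid I)=0$ when $K_i\le m_i$. In all cases $|E_i|\le4|w_{m_i}(X_i)|/p$ for $i\in I$. Hence

$$
|\mathbb E(E_i\mid I)|\le\frac{4r_i}p\,\mathbf 1\{i\in I,\ K_i>m_i\}. \tag{B.2}
$$

**The conditional variance of the remainder.** We have $E_i=0$ unless $B_i\ne\emptyset$. Given $X_i=x$, that event has probability at most $K_ix$. By Lemma 2,

$$
\mathbb E(E_i^2\mid I)\le\frac{16K_i}{p^2}\mathbf 1\{i\in I\},\qquad\sum_i\mathbb EE_i^2\le16nb. \tag{B.3}
$$

Fix $l\in I$ and resample $V_l$. For $i\ne l$, the term $E_i$ changes only if $i\in I$, $l\in A_i$ and $\min(X_l,X_l')<X_i$. The total change in these terms is at most $4D_l/p$, where

$$
D_l=\sum_{i\in I:\ l\in A_i}|w_{m_i}(X_i)|\,\mathbf 1\{\min(X_l,X_l')<X_i\}.
$$

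Let $J_l$ be the number of terms in this sum. Each diagonal term of $\mathbb E(D_l^2\mid I)$ is at most $2\int xw_{m_i}^2\le2$.

For the off-diagonal terms, put $\Psi_i(s)=\int_s^1|w_{m_i}|$. Integration by parts gives $\int\Psi_i^2=2\int s|w_{m_i}|\Psi_i$. By Cauchy–Schwarz and Lemma 2,

$$\int\Psi_i^2\le4\int s^2w_{m_i}^2\le2/r.$$

Each off-diagonal term is therefore at most

$$
2\iint|w_{m_i}(x)||w_{m_{i'}}(x')|\min(x,x')\,dx\,dx'=2\int\Psi_i\Psi_{i'}\le\frac4r .
$$

The Efron–Stein inequality and (B.3) now give

$$
{\rm Var}\Big(\sum_iE_i\,\Big|\,I\Big)\le\frac{16}{p^2}\sum_{l\in I}\Big\{2K_l+2J_l+\frac{4J_l(J_l-1)}r\Big\}.
$$

Both $K_l$ and $J_l$ are binomial with mean at most $pb\le m/8$, and they are independent of $\{l\in I\}$. Taking expectations yields

$$
\mathbb E\,{\rm Var}(\bar E\mid I)\le\frac{64b}n\Big(1+\frac{pb}r\Big)\le\frac{68b}n. \tag{B.4}
$$

**Part (i).** Here $K_i\le m_i$ always, so (B.2) gives unbiasedness. Also $\mathbb Em_i^2\lesssim1$ and $p=1/(8b)$. Apply (B.1) and (B.4).

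**Part (ii).** Again $K_i\le\sum_{j\in\mathcal C_i}|(\mathcal S_j\cap I)\setminus\{i\}|\le m_i$, so the estimator is unbiased.

Put $\kappa=\lceil\log\Delta\rceil$, so that $p=\kappa/(8\Delta)$. Each count in the definition of $m_i$ is binomial with mean at most $\kappa/8$, and so exceeds $t$ with probability at most $e^{\kappa-t}$. The maximum of at most $\Delta$ such counts exceeds $t$ with probability at most $e^{2\kappa-t}$. Thus $\mathbb Em_i^2\lesssim d^2\kappa^2$. Apply (B.1) and (B.4).

**Part (iii).** By (B.2),

$$
\mathbb E\{\mathbb E(\bar E\mid I)^2\}\le\Big(\frac{4r}{np}\Big)^2\sum_i\mathbb E\big[\,|I|\,\mathbf 1\{i\in I,\ K_i>m\}\big].
$$

Given $i\in I$, the size $|I|$ equals $1+K_i$ plus an independent count with mean at most $np$. Moreover,

$$
\mathbb E\big[(1+K_i)\mathbf 1\{K_i>m\}\big]\le2^{-m}\,\mathbb E4^{K_i}\le2^{-m}e^{3m/8}\le e^{-0.3m}.
$$

Since $np\ge1/2$, we obtain $\mathbb E\{\mathbb E(\bar E\mid I)^2\}\lesssim r^2e^{-0.3m}\lesssim e^{-m/4}\le b/n$. Together with (B.4), this gives

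$$
\mathbb E\bar E^2\lesssim b/n. \tag{B.5}
$$

Finally, (B.1) is of order $m^2/(np)=\max(m^2,8mb)/n$. ∎

### B.4 Proof of Theorem 4

The degrees $m_i=m$ are deterministic, so the $L_i$ are unconditionally independent. Put

$$
s_n^2=n^{-2}\sum_i\mathbb EL_i^2=\frac{4\nu\|w_m\|_2^2}{np}.
$$

By Lemma 2 and the condition on $\nu$, $s_n^2$ has order $m^2/(np)=\max(m^2,8mb)/n$. Since $b=o(n)$, we have $m\to\infty$, $s_n\to0$ and $b/n=o(s_n^2)$.

Now ${\rm Var}(\bar L)=s_n^2-n^{-2}\sum_i\tau_i^2=s_n^2\{1+o(1)\}$. Also

$$\max_i|L_i|/n\le2r^2/(np)=O(s_n^2)=o(s_n).$$

Lindeberg's theorem gives $(\bar L-\tau)/s_n\Rightarrow N(0,1)$. By (B.5), $\bar E/s_n\to0$ in probability.

The variance of $n^{-2}\sum_iL_i^2$ is at most $\{2r^2/(np)\}^2s_n^2=o(s_n^4)$. So this sum divided by $s_n^2$ tends to one in probability. By (B.3), $n^{-2}\sum_iE_i^2=o_P(s_n^2)$. The triangle inequality in $\mathbb R^n$ gives $\hat V/s_n^2\to1$ in probability, and Slutsky's theorem completes the proof. ∎

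### B.5 Proof of Proposition 1

We first show that

$$\Pr(|\hat\tau_k-\tau|>\epsilon_k)\lesssim n^{-2}\quad\text{whenever }2^k\ge d. \tag{B.6}$$

This is trivial if $\epsilon_k\ge4$. Otherwise, writing $p=p_k$ and taking $C_1\ge4$, we have $np\ge m^4$.

Each $K_i$ and $J_l$ exceeds $m$ with probability at most $2^{-m}e^{m/8}\le n^{-8}$. With Bernstein's inequality, this shows that outside an event of probability $O(n^{-2})$,

$$
\max_iK_i\le m,\quad\max_lJ_l\le m,\quad|I|\le2np,\quad\Big|\frac1{np}\sum_{i\in I}\tau_i-\tau\Big|\lesssim\sqrt{\frac m{np}} .
$$

Condition on such an $I$. The variables $\chi_i=pW_i-\tau_i$, $i\in I$, have mean zero, absolute value at most $3r^2$, and variance at most $4r^2$. Each $V_l$ enters at most $m+1$ of them.

Finner's (1992) inequality concerns nonnegative functions $f_i$ of independent variables. If each variable enters at most $m+1$ of the functions, it gives $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^{m+1})^{1/(m+1)}$. Therefore

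$$
\mathbb E\exp\Big(t\sum_{i\in I}\chi_i\Big)\le\exp\{8np(m+1)r^2t^2\}\qquad\text{for }|t|\le\frac1{3(m+1)r^2}.
$$

Take $t=\pm c/(m\sqrt{np})$ for a small universal $c$, which is allowed because $np\ge m^4$. Markov's inequality gives $|\sum_i\chi_i|\lesssim m^2\sqrt{np}$ except with probability $2e^{-m}$. Dividing by $np$ proves (B.6) for large $C_1$.

Let $k^*=\lceil\log_2d\rceil$. Outside an event of probability $O(n^{-2}\log n)$, we have $|\hat\tau_k-\tau|\le\epsilon_k$ for all $k\ge k^*$. Since $\epsilon_k$ is nondecreasing, it follows that $\hat k\le k^*$ and $|\hat\tau_{\hat k}-\tau|\le3\epsilon_{k^*}$. The error never exceeds $4$, and

$$\epsilon_{k^*}^2\lesssim\max(m^4,m^3d\Delta)/n\lesssim d\Delta\log^4n/n. \qquad ∎$$

### B.6 Proof of Proposition 2

Write $n\hat\tau_{\rm leak}=\Sigma^+-\Sigma^-$ for the two arms, and let $I$ be the set of egos. Given $I$, summands with disjoint sets $\mathcal C_i$ are independent. Each $\mathcal C_i$ meets at most $d^2$ of these sets.

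If $i$ is an ego, all of $\mathcal C_i$ is covered. Thus $\mathbb E(\Sigma^+\mid I)=\pi^{-1}\sum_{i\in I}Y_i(\mathbf 1)$, which has mean $\sum_iY_i(\mathbf 1)$ and variance at most $n/\pi$. Since $(1-1/d)^d\ge1/4$, each summand is at most $4\mathbf 1\{i\in I\}/\pi$ in absolute value. Hence $\mathbb E\,{\rm Var}(\Sigma^+\mid I)\lesssim n/\pi+nd^2$.

For the control arm, $\mathbb EN_i\le d\Delta\pi=\lambda$, so $\mathbb E\omega_i\ge1/2$. Also $\Pr(\mathbf Z_{\mathcal C_i}=\mathbf 0\mid I)=d^{-N_i}$. Thus

$$\mathbb E(\Sigma^-\mid I)=\sum_iY_i(\mathbf 0)\,\omega_i/\mathbb E\omega_i,$$

which has mean $\sum_iY_i(\mathbf 0)$.

Changing one ego indicator changes the coverage of at most $\Delta$ units, and so changes the $N_i$ by at most $d\Delta$ in total. The displayed sum then changes by at most $d\Delta/\lambda=1/\pi$. By the Efron–Stein inequality its variance is at most $n/\pi$.

Since $\omega_i=0$ when $N_i\ge2\lambda$, each summand of $\Sigma^-$ has conditional second moment at most $4d^{2\lambda}=4\sqrt\Delta$. Hence ${\rm Var}(\Sigma^-\mid I)\le4nd^2\sqrt\Delta$.

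Finally, $d\le\Delta^{1/4}$ and $\lambda\lesssim\Delta^{1/4}$ imply $d^2\sqrt\Delta\lesssim d\Delta/\lambda=1/\pi$. Therefore ${\rm Var}(\hat\tau_{\rm leak})\lesssim1/(n\pi)$, as claimed. ∎
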